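# Ambiguities of Sparse Convolutions with Application to Blind Sampling and Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convolution of an $s$-sparse channel with an $f$-sparse message is stably invertible in either input, with constants that do not depend on the positions of the nonzero entries. It is not invertible in both inputs at once. We ask how many sparse pairs can produce the same output. The known bounds are exponential in the signal length, and we show that the length is irrelevant. For $2\le s\le f$, the worst-case number of pairs, up to scaling and delay, lies between $(f/s)^s$ and $(Cf/s)^{2s-2}$. It is also at most $8^{(1+o(1))(s+f)}$. The proof folds all competing pairs into one cyclic convolution of prime length over a function field. For generic coefficients on arbitrary supports we find the exact number. As applications, we obtain stable blind list recovery from $\mathcal O((s+f)\log n)$ samples, and show that the maximal number of $s$-sparse signals with a common Fourier magnitude is $2^{\Theta(s)}$.

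## 1 Introduction

A receiver of sporadic messages often knows neither the message nor the channel. In the basic model it observes $z=x*y$, where the impulse response $x$ has at most $s$ nonzero entries and the message $y$ has at most $f$. Both may be spread over a very long window of length $n$. Jung and Walk (2014, Theorem 2) proved the *restricted norm multiplicativity property* (RNMP) for this model: there is a constant $\alpha(s,f)>0$, independent of $n$ and of the supports, such that

$$\|x*y\|\ge \alpha(s,f)\,\|x\|\,\|y\|. \tag{1}$$

See also Walk, Jung and Pfander (2017). Consequently $\mathcal O((s+f)\log n)$ universal samples of $z$ determine either input once the other is known.

For the fully blind problem, the embedding theorem of Jung and Walk requires a lower bound on differences of two rank-one matrices. Convolution violates this hypothesis, because different sparse pairs can have the same output. We therefore ask whether the *number* of such pairs is, like the constant in (1), controlled by the sparsities alone, and how large it can be.

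Let $N(s,f)$ be the worst-case number of pairs up to scaling and delay. We show that, for $2\le s\le f$,

$$\binom{s+f-1}{s}\le N(s,f)\le\Big(\frac{Cf}{s-1}\Big)^{2(s-1)}$$

with an absolute constant $C$. Thus $\log N(s,f)$ has the order of $\log\binom{s+f}{s}$ throughout this range. The information lost in a sparse convolution is at most $\mathcal O(s+f)$ bits, however long the signals are.

**Outline of the Work:** The rest of this section states the problem and reviews earlier results. Section 2 develops the folding argument and ends with the worst-case bounds in Theorem 1. Section 3 gives the exact count for generic coefficients in Theorem 2. It then combines the worst-case count with the RNMP to obtain the blind sampling result of Theorem 3, and closes with phase retrieval.

### 1.1 Problem Statement

We identify a finitely supported sequence $x:\mathbb Z\to\mathbb C$ with the Laurent polynomial $\sum_i x_iT^i$, so that convolution becomes multiplication. The sequences with at most $s$ nonzero entries form the set $\Sigma_s$. All norms are Euclidean, and $[n]=\{0,\dots,n-1\}$.

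**Trivial Ambiguities:** Replacing $(x,y)$ by $(cT^kx,c^{-1}T^{-k}y)$ does not change the product. To remove this freedom, call $x$ *normalized* if it is a polynomial with $x(0)=1$. Every nonzero sequence is a monomial times a unique normalized sequence. For normalized $z$ put

$$\mathcal A_{s,f}(z)=\{(x,y)\in\Sigma_s\times\Sigma_f:\ x,y\text{ normalized},\ xy=z\},\qquad N(s,f)=\sup_z|\mathcal A_{s,f}(z)|.$$

The supremum runs over polynomials of all degrees. The function $N$ is symmetric and nondecreasing in each argument, and $N(1,f)=1$.

**Nontrivial Ambiguities:** Competing pairs may have different supports, as in

$$(1+T)(1+T^2+T^4)=(1+T^3)(1+T+T^2).$$

Because of cancellation, these supports need not be visible in $z$. Both sparsity constraints are needed for a bound that is free of the degree, since $1-T^M$ has at least $M$ binomial divisors.

### 1.2 Ambiguities under Sparsity Priors

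Every factorization of $z$ comes from a partition of its roots. This gives the bound $2^{\deg z}$ of Walk, Jung, Pfander and Hassibi (2017). Choudhary and Mitra (2015) showed that sparsity does not ensure uniqueness and estimated the dimension of the set of ambiguous inputs. Uniqueness does hold, given enough observations, for sparsity in generic dictionaries (Li, Lee and Bresler, 2017).

In phase retrieval the corresponding worst-case bound is also exponential in the length. Almost all signals whose support is not an arithmetic progression are identifiable (Jaganathan, Oymak and Hassibi, 2017). For indicator sequences, the number of solutions is polynomial in the sparsity (Lemke, Skiena and Smith, 2003).

On the algebraic side, Lenstra (1999) bounded the number of low-degree factors of a sparse polynomial over a number field. Amoroso and Sombra (2019) proved a finiteness theorem for factorizations in families of bivariate sparse polynomials. Chuyoon and Shpilka (2026) count sparse divisors of multivariate polynomials, with bounds that depend on the individual degree. We know of no earlier bound on $|\mathcal A_{s,f}(z)|$ in terms of $s$ and $f$ alone.

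The ingredients of our proof have precedents. Reducing exponents modulo a prime is standard in sparse interpolation (Garg and Schost, 2009). Lemma 2 below is the argument behind the Fourier proof of the Cauchy–Davenport inequality in Tao (2005). Haagerup (2008) combined Chebotarev's theorem with a degree computation to count cyclic $p$-roots.

## 2 Counting Sparse Factorizations

The proof of (1) compresses a given pair of supports by a Freiman isomorphism, which depends on that pair. For counting we need a single reduction that works for all competing supports. We obtain one of dimension $\mathcal O(s+f)$ by enlarging the field of scalars.

### 2.1 Bilinear Maps without Zero Divisors

We begin with a standard count for fixed subspaces.

**Lemma 1.** *Let $B:X\times Y\to W$ be a bilinear map of finite-dimensional spaces over a field $K$, with $\dim X=a$ and $\dim Y=b$. Assume that, after extending scalars to the algebraic closure $\overline K$, one has $B(x,y)\ne0$ whenever $x,y\neq0$. Then for each $z\ne0$ at most $\binom{a+b-2}{a-1}$ points $([x],[y])\in\mathbb P(X)\times\mathbb P(Y)$ satisfy $B(x,y)\in Kz$.*

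*Proof.* We may assume $K=\overline K$. Regard $B$ as a linear map on $X\otimes Y$. The solution set $S$ is the intersection of the Segre variety with the linear space $\mathbb P(B^{-1}(Kz))$.

Choose a functional $\ell$ with $\ell(z)=1$. By the hypothesis, $\ell\circ B$ vanishes nowhere on $S$. A projective variety of positive dimension meets every hyperplane, so $S$ is finite. By Bézout's inequality (Fulton, 1998, Example 8.4.2), a finite linear section has at most as many points as the degree of the variety. The Segre variety has degree $\binom{a+b-2}{a-1}$. ∎

### 2.2 Folding Modulo a Prime

Let $p$ be prime and let $K=\mathbb C(T^p)$. The field $\mathbb C(T)$ has the $K$-basis $1,T,\dots,T^{p-1}$. The coordinates of a polynomial are its polyphase components:

$$x(T)=\sum_{r\in[p]}T^r x^{(r)}(T^p).$$

Write $\operatorname{supp}_p x=\{r:x^{(r)}\ne0\}$. This is the support of $x$ reduced modulo $p$. For $A\subseteq[p]$ let $V_A$ be the $K$-span of $\{T^r:r\in A\}$.

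We use Chebotarev's theorem: for $\omega=e^{2\pi i/p}$, every square submatrix of $(\omega^{jr})_{j,r\in[p]}$ is invertible (see Tao, 2005).

**Lemma 2.** *If $|A|+|A'|\le p+1$, then multiplication $V_A\times V_{A'}\to\mathbb C(T)$ satisfies the hypothesis of Lemma 1 over $K$.*

*Proof.* Put $\tau=T^p\in K$. Extending scalars turns $\mathbb C(T)$ into the algebra $\overline K[U]/(U^p-\tau)$, with $U^r$ in place of $T^r$. Choose $\theta\in\overline K$ with $\theta^p=\tau$. Evaluation at $U=\theta\omega^j$ is a ring homomorphism for each $j\in[p]$.

A nonzero element $\sum_{r\in A}\xi_rU^r$ takes the values $\sum_{r\in A}\xi_r\theta^r\omega^{jr}$. By Chebotarev's theorem at most $|A|-1$ of them vanish. The same argument applies to $A'$. Hence a product of nonzero elements vanishes at no more than $|A|+|A'|-2<p$ of the evaluation points, and is nonzero. ∎

**Equivalence Classes:** Lemma 1 counts solutions up to scalars, and the scalars are now rational functions of $T^p$. We therefore call $(x,y),(x',y')\in\mathcal A_{s,f}(z)$ *equivalent* if $x'/x\in K$. The sets $\operatorname{supp}_p x$ and $\operatorname{supp}_p y$ depend only on the class, and both contain $0$. We must bound both the number of classes and their size.

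**Lemma 3.** *Let $p\ge s+f-1$ and $1\le a\le s$. The number of classes in $\mathcal A_{s,f}(z)$ with $|\operatorname{supp}_p x|=a$ is at most*

$$Q_p(a,f):=\binom{p-1}{a-1}^{3}\Big/\binom{p-f}{a-1}.$$

*Each of these classes has at most $a\,N(\lfloor s/a\rfloor,f)$ elements.*

*Proof.* Count the triples consisting of such a class, the set $A=\operatorname{supp}_p x$, and a set $E\subseteq[p]\setminus\operatorname{supp}_p y$ of size $a-1$. Each class occurs in at least $\binom{p-f}{a-1}$ triples.

Since $0\in A$ and $0\notin E$, there are at most $\binom{p-1}{a-1}^2$ choices of $(A,E)$. Fix one and put $A'=[p]\setminus E$. Then $x\in V_A$, $y\in V_{A'}$ and $|A|+|A'|=p+1$. Different classes give different points of $\mathbb P(V_A)\times\mathbb P(V_{A'})$. By Lemmas 1 and 2, at most $\binom{p-1}{a-1}$ classes belong to $(A,E)$. This proves the first claim.

Now fix a member $(x,y)$ of a class. Every member has the form $(x',y')=(u(T^p)x,\ y/u(T^p))$ with a rational function $u$. Thus $x'^{(r)}=ux^{(r)}$ and $y'^{(0)}=y^{(0)}/u$, which gives

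$$x'^{(r)}\,y'^{(0)}=x^{(r)}y^{(0)}\qquad(r\in A). \tag{2}$$

The terms of $x'$ are distributed over $a$ components. Hence $x'^{(r)}\in\Sigma_{\lfloor s/a\rfloor}$ for some $r\in A$.

For fixed $r$, the right side of (2) is a fixed nonzero polynomial, and $y'^{(0)}$ is normalized and $f$-sparse. After dividing (2) by the lowest term of $x^{(r)}$, we see that there are at most $N(\lfloor s/a\rfloor,f)$ possibilities for $y'^{(0)}$. This polynomial determines $u$. Summing over $r\in A$ proves the second claim. ∎

### 2.3 Recursion in the Sparsity

Lemma 3 reduces the sparsity only if $a\ge2$. The case $a=1$ means that $x$ is a polynomial in $T^p$, and the next lemma deals with it.

**Lemma 4.** *For $s,f\ge2$ and every prime $p\ge s+f-1$,*

$$N(s,f)\le 2N(s,\lfloor f/2\rfloor)+(s-1)\sum_{a=2}^{s}a\,Q_p(a,f)\,N(\lfloor s/a\rfloor,f). \tag{3}$$

*Proof.* For normalized $x$ let $\nu(x)$ be the largest $i$ with $x\in\mathbb C[T^{p^i}]$, where $\nu(1)=\infty$. The polynomial $z=1$ has only one factorization, so assume $j:=\nu(z)<\infty$.

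*Pairs with $\nu(x)>j$.* Put $q=p^{j+1}$ and write $x=\tilde x(T^q)$. The polynomial $z$ has at least two nonzero polyphase components modulo $q$. Fix two of them, $z_1$ and $z_2$. The corresponding components of $y$ satisfy $\tilde xy_1=z_1$ and $\tilde xy_2=z_2$. One of $y_1,y_2$ has at most $\lfloor f/2\rfloor$ terms. Hence there are at most $2N(s,\lfloor f/2\rfloor)$ possibilities for $x$.

*Pairs with $\nu(x)=i\le j$.* Here $y=z/x$ is also a polynomial in $T^{p^i}$. Replacing $T^{p^i}$ by $T$ gives a factorization $\tilde x\tilde y=\tilde z$ with $\nu(\tilde x)=0$, so that $|\operatorname{supp}_p\tilde x|\ge2$. For fixed $i$, Lemma 3 bounds the number of these pairs by the sum over $a$ in (3).

It remains to show that at most $s-1$ values of $i$ occur. If $\zeta^{p^{j-i}}=1$, then $\tilde z(\zeta T)=\tilde z(T)$. Therefore

$$\big(\tilde x(\zeta T),\tilde y(\zeta T)\big)$$

is a normalized factorization of $\tilde z$ with the same supports as $(\tilde x,\tilde y)$. These $p^{j-i}$ factorizations are distinct, because some exponent of $\tilde x$ is prime to $p$. Lemma 1, applied over $\mathbb C$ to these fixed supports, gives

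$$p^{j-i}\le\binom{s+f-2}{s-1}<p^{s-1}.$$

Thus $0\le j-i\le s-2$. ∎

**The Worst-Case Number of Ambiguities:** Solving the recursion gives the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for $2\le s\le f$,*

$$\binom{s+f-1}{s}\le N(s,f)\le\Big(\frac{Cf}{s-1}\Big)^{2(s-1)}. \tag{4}$$

*Moreover, $N(s,f)\le 8^{(1+o(1))(s+f)}$ uniformly as $s+f\to\infty$.*

*Proof. Lower bound.* Let $z=1-T^M$, where $M$ is divisible by $1,\dots,s+f-2$. For $s-1\le k\le s+f-2$ we have

$$z=\prod_{\zeta^k=1}(1-\zeta T^{M/k}).$$

Let $x$ be the product of any $s-1$ of these factors and $y$ the product of the others. Then $x$ has at most $s$ terms, and $y$ has at most $k-s+2\le f$ terms. The degree of $x$ determines $k$, and its roots determine the chosen factors. Hence

$$N(s,f)\ge\sum_{k=s-1}^{s+f-2}\binom{k}{s-1}=\binom{s+f-1}{s}.$$

*Upper bound in (4).* We take $C=2^{18}$, without trying to optimize it. Let $H(s,f)$ be the right side of (4), and put $H(1,f)=1$. We prove $N\le H$ for $s\le f$ by induction on $s+f$. Let $\sigma=s-1\ge1$ and choose a prime $4f<p<8f$.

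Consider the first term of (3), and put $g=\lfloor f/2\rfloor$. If $g\ge s$, then $N(s,g)\le H(s,g)\le H(s,f)/4$. If $g<s$, symmetry and monotonicity give

$$N(s,g)\le N(s-1,f)\le H(s-1,f)\le(e/C)^2H(s,f).$$

In both cases the first term is at most $H(s,f)/2$.

In the sum put $k=a-1$ and $l=\lfloor s/a\rfloor-1$. Then $k+l\le\sigma$ and $2l\le\sigma$. Since $k<f$ and $4f<p<8f$,

$$\binom{p-1}{k}\Big/\binom{p-f}{k}\le2^k,\qquad \binom{p-1}{k}\le\Big(\frac{8ef}{k}\Big)^k. \tag{5}$$

Therefore $Q_p(a,f)\le(32f/k)^{2k}$. With the convention $(f/0)^0=1$, we also have

$$\Big(\frac fk\Big)^k\Big(\frac fl\Big)^l\le\Big(\frac{2f}{k+l}\Big)^{k+l}\le\Big(\frac{3f}{\sigma}\Big)^{\sigma}. \tag{6}$$

The first inequality follows from convexity of $t\log t$. The second holds because $(3f/t)^t$ increases on $(0,f]$. By induction,

$$Q_p(a,f)\,N(l+1,f)\le\Big(\frac{32f}{k}\Big)^{2k}\Big(\frac{Cf}{l}\Big)^{2l}\le\Big(\frac{96\sqrt C\,f}{\sigma}\Big)^{2\sigma}.$$

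Finally, $(s-1)\sum_{a=2}^s a\le\sigma^2(\sigma+1)\le4^\sigma$. The second term of (3) is thus at most

$$\Big(\frac{192\sqrt C\,f}{\sigma}\Big)^{2\sigma}\le \frac{H(s,f)}4.$$

This completes the induction.

*Exponential bound.* Let $R=s+f$. By the prime number theorem there is a prime $p\ge R$ with $p=(1+o(1))R$. We use this one prime in (3) for all $2\le s'\le s$ and $2\le f'\le f$.

For $a\le\sqrt R$ we have $Q_p(a,f')\le p^{3\sqrt R}$. For $a>\sqrt R$ we have $Q_p(a,f')\le8^p$, while (4) gives

$$N(\lfloor s'/a\rfloor,f')\le N(\lfloor\sqrt R\rfloor,R)\le e^{\mathcal O(\sqrt R\log R)}.$$

Hence there is $\Lambda=e^{\mathcal O(\sqrt R\log R)}$ such that

$$N(s',f')\le\Lambda\max\big\{8^p,\ N(s',\lfloor f'/2\rfloor),\ N(\lfloor s'/2\rfloor,f')\big\}.$$

After at most $2\log_2R$ halvings one argument equals $1$. It follows that $N(s,f)\le\Lambda^{2\log_2R}\,8^p=8^{(1+o(1))R}$. ∎

Suppose now that the delays of the channel are known, while its gains and the entire message remain unknown. In this case the argument gives the exact exponent.

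**Corollary 1.** *Let $N'(s,f)$ be the largest number of pairs in a set $\mathcal A_{s,f}(z)$ whose first entries have the same support. For $2\le s\le f$,*

$$\Big(\frac{f}{s-1}\Big)^{s-1}\le N'(s,f)\le\Big(\frac{Cf}{s-1}\Big)^{s-1}.$$

*Proof.* A polynomial of degree $s+f-2$ with distinct negative roots has $\binom{s+f-2}{s-1}$ normalized divisors with support $[s]$. Their cofactors are $f$-sparse, which gives the lower bound.

For the upper bound let $I\neq\{0\}$ be the common support and let $d=\gcd I$. Keep only the terms of $y$ and $z$ with exponents divisible by $d$, and replace $T^d$ by $T$. This reduces the problem to $d=1$.

In the proof of Lemma 3, the set $A$ is now prescribed and has $a\ge2$ elements. The index $r$ of a sparsest component and the support of that component are prescribed as well. With the notation of (5) and (6), induction on $s$ bounds the number of pairs by

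$$2^k\binom{p-1}{k}N'(l+1,f)\le\Big(\frac{44f}{k}\Big)^k\Big(\frac{Cf}{l}\Big)^l\le\Big(\frac{132\sqrt C\,f}{\sigma}\Big)^\sigma\le\Big(\frac{Cf}{\sigma}\Big)^\sigma.\qquad∎$$

**Final Remarks on Sharpness:** Theorem 1 determines $\log N(s,f)$ up to absolute factors, and it gives $N(2,f)=\Theta(f^2)$. Since $N'(2,f)=\Theta(f)$, unknown delays do increase the order of the ambiguity. We have not closed the gap between the exponents $s$ and $2s-2$ for $s\ge3$. We also do not know the exact exponential growth rate of $N(s,s)$.

The same bounds hold on every nontrivial torsion-free abelian group, and hence for images and for delays that lie on no grid. Indeed, finitely many factorizations are supported in a subgroup $\mathbb Z^d$. A homomorphism to $\mathbb Z$ that is injective on all their indices and index differences preserves both products and inequivalence.

## 3 Generic Inputs and Stability

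Theorem 1 concerns arbitrary coefficients and exact data. We now consider typical coefficients and noisy, compressed data.

### 3.1 Generic Coefficients on Arbitrary Supports

For a finite set $I$ of nonnegative integers containing $0$, let $X_I$ be the affine space of normalized polynomials supported in $I$. The following theorem is a counterpart for blind deconvolution of the uniqueness theorem of Jaganathan, Oymak and Hassibi (2017). The competing pairs may have any supports.

**Theorem 2.** *Let $|I|=s\ge2$ and $|J|=f\ge2$. For all $(x,y)\in X_I\times X_J$ outside a proper algebraic subset:*

*(i) If $I$ and $J$ are arithmetic progressions with the same difference, then $|\mathcal A_{s,f}(xy)|=\binom{s+f-2}{s-1}$.*

*(ii) Otherwise $\mathcal A_{s,f}(xy)$ consists of $(x,y)$ and, if $s=f$, of $(y,x)$.*

*Proof.* A finite family of nonzero vectors has a unique finest partition into blocks whose spans form a direct sum. We call the blocks its *components*.

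*The roots of one factor.* For generic $x\in X_I$, consider the vectors $(\rho^i)_{i\in I\setminus\{0\}}$ indexed by the roots $\rho$ of $x$. Put $d=\gcd I$ and $h=(\max I)/d$. The roots are simple. They form $h$ groups of size $d$, and the vector is constant on each group.

The $h$ points $[\rho^i]_{i\in I}$ are a generic hyperplane section of an irreducible nondegenerate curve in $\mathbb P^{s-1}$. The general position theorem states that any $s-1$ points of such a section are linearly independent (Arbarello et al., 1985, Chapter III, §1); for $s=2$ this is trivial. Omitting the coordinate $i=0$ preserves independence, since these points lie on the hyperplane defined by $x$ and $x_0=1$. There are therefore two cases:

- If $I$ is an arithmetic progression, then $h=s-1$. There are $s-1$ components, each of rank one and size $d$.
- Otherwise $h\ge s\ge3$. Any $s$ of the $h$ vectors form a minimal dependent set, so there is one component, of rank $s-1\ge2$.

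*Reduction to generic competitors.* Let $D=\max I+\max J$. Consider all $I',J'\subseteq\{0,\dots,D\}$ containing $0$ with $|I'|\le s$ and $|J'|\le f$. Multiplication on $X_{I'}\times X_{J'}$ has finite fibers. The closure $Z_{I',J'}$ of its image is therefore irreducible of dimension $|I'|+|J'|-2$.

A generic point $z$ of $Z=Z_{I,J}$ is smooth and has simple roots. It lies in $Z_{I',J'}$ only if $Z_{I',J'}=Z$, which forces $|I'|=s$ and $|J'|=f$. It also avoids the image of any prescribed proper algebraic subset of $X_{I'}\times X_{J'}$. There are finitely many pairs $(I',J')$, so we may assume that every $(x',y')\in\mathcal A_{s,f}(z)$ is itself generic for its supports.

*Comparison of factorizations.* At $(x',y')$, multiplication has the differential $(u,v)\mapsto uy'+x'v$, where $u$ and $v$ are supported in $I'\setminus\{0\}$ and $J'\setminus\{0\}$. If this expression vanishes, coprimality gives $x'\mid u$. Since $\deg u\le\deg x'$ and $u(0)=0$, we get $u=v=0$. The differential is thus an isomorphism onto the tangent space of $Z$ at $z$. Dividing by $z$, we see that

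$$W=\{u/x'+v/y'\}$$

is the same space of rational functions for every factorization.

Each root $\rho$ of $z$ defines a residue functional on $W$. For a root of $x'$ this functional is a nonzero multiple of $u(\rho)$, and for a root of $y'$ it is a nonzero multiple of $v(\rho)$. The components of this fixed family of functionals are therefore those of $x'$ together with those of $y'$.

Each factorization thus splits the same components into two nonempty groups. Each group is either a single component of rank at least two, or a collection of rank-one components of equal size. Unless all components have rank one and the same size, there is only one such unordered splitting. Then $\{x',y'\}=\{x,y\}$, and exchanging the factors is admissible exactly when $s=f$. This proves (ii).

In the remaining case $I$ and $J$ are progressions with a common difference $d$. The components correspond to $s+f-2$ distinct binomials $1-cT^d$. The factor $x'$ must be a product of $s-1$ of them, and every such choice is admissible. This proves (i). ∎

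### 3.2 Stable Blind Sampling at the Additive Rate

We measure distances modulo the trivial ambiguities by the pseudometric

$$\operatorname{dist}\big((x,y),(x',y')\big)=\min_{k\in\mathbb Z}\big\|x\otimes y-(T^kx')\otimes(T^{-k}y')\big\|.$$

Let $\Sigma_s^n$ denote the sequences in $\Sigma_s$ that are supported in $[n]$.

**Theorem 3.** *For $s,f\ge2$ there are $c,\gamma>0$, depending only on $s$ and $f$, with the following properties.*

*(i) Let $z\in\ell^2(\mathbb Z)$ with $\|z\|\le1$, and let $0<\epsilon\le1$. The pairs in $\Sigma_s\times\Sigma_f$ with $\|x*y-z\|\le\epsilon$ are covered by $N(s,f)$ balls of radius $c\epsilon^\gamma$.*

*(ii) Let $n\ge\max(s,f)$, and let $\Phi\in\mathbb C^{m\times(2n-1)}$ have independent $\mathcal{CN}(0,1/m)$ entries. Suppose $m\ge C_1(s+f)\log n$, where $C_1$ is an absolute constant. With probability at least $1-e^{-m/1600}$, the following holds for every observation*

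$$b=\Phi(x*y)+w,\qquad (x,y)\in\Sigma_s^n\times\Sigma_f^n,\quad\|x*y\|\le1,\quad\|w\|\le\epsilon,$$

*with $0<\epsilon\le1/4$. The pairs $(x',y')\in\Sigma_s^n\times\Sigma_f^n$ with $\|\Phi(x'*y')-b\|\le\epsilon$ are covered by $N(s,f)$ balls of radius $c(4\epsilon)^\gamma$.*

*Proof.* (i) Put $N=N(s,f)$. It suffices to show that among any $N+1$ admissible pairs, two have distance at most $c\epsilon^\gamma$. A maximal separated family then supplies the centers.

Let $(x_l,y_l)$, $0\le l\le N$, be such pairs, scaled so that $\|x_l\|=\|y_l\|$. By (1),

$$\|x_l\|^2,\ \|y_l\|^2\le2/\alpha(s,f). \tag{7}$$

Define

$$F=\sum_{l=1}^N\|x_l*y_l-x_0*y_0\|^2,\qquad G=\min_{l<l'}\operatorname{dist}\big((x_l,y_l),(x_{l'},y_{l'})\big).$$

Enlarge the supports to sizes $s$ and $f$, and list all $(N+1)(s+f)$ indices. As functions of the coefficients, $F$ and $G$ depend only on which relations $i_1+i_2=i_3+i_4$ hold in this list. The number of such patterns is bounded in terms of $s$ and $f$.

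Fix a pattern. Then $F$ and $G$ are continuous semialgebraic functions on the compact set (7). If $F=0$, all products agree. If their common value is zero, all tensors $x_l\otimes y_l$ vanish. Otherwise two of the pairs differ by a trivial ambiguity, by the definition of $N$. In either case $G=0$.

Under these conditions the Łojasiewicz inequality (Bochnak, Coste and Roy, 1998, Corollary 2.6.7) gives $G^k\le c'F$ for some integer $k\ge1$ and constant $c'$. We have $F\le4N\epsilon^2$. Taking the worst constants over the finitely many patterns proves (i).

(ii) We use the small-ball method (Koltchinskii and Mendelson, 2015). Let $V$ be the set of nonzero differences $x*y-x'*y'$ of the convolutions in question. For $v\in V$ put

$$S_v=\{g:|\langle g,v\rangle|^2\ge\|v\|^2\}.$$

A standard complex Gaussian vector lies in $S_v$ with probability $1/e$.

Put $q=4(s+f)$. There are at most $n^{q/2}$ choices of the four supports. For fixed supports and fixed $g$, membership in $S_v$ is a sign condition on a polynomial of degree at most four in $q$ real variables. By Warren's bound in the form of Goldberg and Jerrum (1995), any $k\ge q$ such polynomials have at most $(32ek/q)^q$ sign patterns. Thus the sets $S_v$ cut out at most

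$$\Pi=n^{q/2}(64em/q)^q$$

subsets of any $2m$ points.

The inequality of Vapnik and Chervonenkis (1971) bounds the probability that some empirical frequency deviates from its mean by more than $\eta$ by $4\Pi e^{-\eta^2m/8}$, provided $m\ge2/\eta^2$. For $\eta=1/10$ and sufficiently large $C_1$, this is at most $e^{-m/1600}$.

Since $1/e-1/10>1/4$, outside this event at least a quarter of the entries of $\sqrt m\,\Phi v$ have modulus at least $\|v\|$, for every $v\in V$. Hence $\|\Phi v\|\ge\|v\|/2$ on $V$. Every pair consistent with $b$ then satisfies $\|x'*y'-x*y\|\le4\epsilon$, and (i) applies. ∎

*Remark.* The number of balls in (i) is optimal, as one sees by letting $\epsilon\to0$. The theorem concerns the information in the samples and does not provide an efficient decoder.

The Hölder estimate cannot be replaced by a Lipschitz estimate. Put $h=\lfloor s/2\rfloor$ and $u=\delta T^k$, and take

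$$x=(1-u)\sum_{i=0}^{h-1}u^{if},\qquad y=\sum_{j=0}^{f-1}u^j.$$

Then $\|xy-1\|=\delta^{hf}$. For small $\delta>0$, the pairs obtained for $k=1,2,\dots$ have mutual distances at least $\delta$. Hence $\gamma\le1/(f\lfloor s/2\rfloor)$.

### 3.3 Implications for Phase Retrieval

The Fourier magnitude of $x$ determines the autocorrelation $x*x^\dagger$, where $x^\dagger_i=\overline{x_{-i}}$. Jung and Walk (2014) obtain uniqueness up to sign by symmetrizing the signal before it is measured. Without symmetrization, root counting bounds the number of signals of length $n$ with a given magnitude by $2^{n-1}$, up to delay and global phase. Theorem 1 replaces the length by the sparsity.

**Corollary 2.** *Let $P(s)$ be the largest number of nonzero $s$-sparse sequences with the same Fourier magnitude, counted up to delay and global phase. Then*

$$2^{s-1}\le P(s)\le N(s,s)\le64^{(1+o(1))s}.$$

*Proof.* Each such sequence gives an $(s,s)$-sparse factorization of the common autocorrelation. If two of them give the same normalized factorization, they differ by a delay and a scalar. Their norms agree, so the scalar has modulus one. Thus $P(s)\le N(s,s)$.

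For the lower bound choose distinct $t_1,\dots,t_{s-1}\in(0,1)$. The polynomials $1-t_jT$ and $t_j-T$ have the same modulus on the unit circle. Choosing one of the two for each $j$ gives $2^{s-1}$ products with at most $s$ terms, equal Fourier magnitudes and different sets of nonzero roots. ∎
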